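# On Simultaneous Local Asymptotic Minimaxity in Robust Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract.* A $d$-parameter family, differentiable in quadratic mean with nonsingular information, is enlarged by contamination and total variation neighborhoods that shrink at the rate $N^{-1/2}$. A $k$-dimensional linear function of the parameter, $2\le k\le d$, is to be estimated as $N\to\infty$. We show that one estimator attains the local asymptotic minimax risk of all its linear functionals, up to the factor $C\min\{(k\log d)^{1/4},k^{1/3}\}$ with $C$ absolute. The risk is the root mean squared error, or the over- and undershoot margin at a given level $\alpha\le1/4$. For the root mean squared error, we construct models in which no estimator improves on this factor by more than the order $(\log k)^{3/2}$. The worst case exponent is thus $1/4$ without nuisance parameters and $1/3$ with arbitrarily many, against $1/2$ for asymptotically linear estimators. For the margins, the exponent $1/4$ is sharp at every fixed level.

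*Key words and phrases.* Local asymptotic minimax risk, gross error neighborhoods, plug-in principle, nuisance parameters, mutual information.

## 1. Introduction

Rieder [16] found the local asymptotic minimax risk for one real parameter under shrinking gross error neighborhoods, with the over- and undershoot criterion of Huber [8]. He also showed that the solution is rigid: to first order, an optimal estimator has to be an average of truncated scores.

With several parameters, this rigidity has an unwelcome consequence. In the classical theory [6], one estimator of the parameter vector is efficient for all linear functionals at once. Under gross errors, each functional still has its optimal estimator. But truncation does not commute with linear combination, a point also noted in [18], and these estimators need not be the linear forms of any one vector. This happens already for a bivariate normal mean. The question is how much is lost by fitting the model once and reading every functional from the fit.

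We measure the loss by the largest ratio, over all linear functionals, of the plug-in risk to the minimax risk of that functional. The smallest such ratio that an estimator can achieve is called the *price*. For a $k$-dimensional parameter, the asymptotically linear estimators of the standard theory [7], [17] pay the order $k^{1/2}$ in the worst case. The error bounds for depth estimators [3], polyhedral estimators [9] and direction-dependent mean estimators [13] control all directions on one event. In isotropic models they contain a sampling term of order $(k/N)^{1/2}$, which again yields the factor $k^{1/2}$. We know of no smaller bound that holds for general models.

We prove that the price never exceeds $C\min\{(k\log d)^{1/4},k^{1/3}\}$, where $d$ counts the nuisance parameters as well (Theorem 4.1). The constant does not depend on the model, the radii or the level. Given a continuity condition and a root-$N$ consistent starting estimator, one estimator achieves this at all parameter values (Theorem 4.1A). For the root mean squared error, the bound is best possible for all $k$ and $d$, up to a power of $\log k$ (Theorem 4.2). For Rieder's criterion the same is proved at the level $k^{-5}$, and, when $d=k$, at every fixed level not exceeding $1/4$ (Theorem 4.2A).

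The dimensions stay fixed while $N\to\infty$. The lower bounds concern specially constructed models. The estimator comes from a minimax theorem, and no efficient algorithm is claimed.

The correspondence between tests and estimators used in [16] deals with one direction at a time, so another method is needed. Against a prior on pairs of a contamination and a functional, we add simulated contaminations from that prior to the data. The true contamination is then one of many exchangeable ones. The estimation error carries a limited amount of information, and so cannot be aligned with most of the corresponding functionals. For the lower bound, we construct two kinds of signal that call for opposite corrections and that no estimator of moderate size can treat differently.

The plug-in question has been studied for nonparametric rates by Bickel and Ritov [2], and single functionals in convex Gaussian models by Donoho [4]. Embedding one instance among independent copies is familiar from communication complexity [1]. Other borrowed devices are credited where they occur.

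## 2. The model

Let $\{P_\zeta\}$ be a family of probability measures on $(\Omega,\mathscr B)$, indexed by an open set $\Theta\subset\mathbb R^d$. Fix $\theta\in\Theta$ and write $P=P_\theta$. We assume:

(2.1) the family is differentiable in quadratic mean at $\theta$, with score $\Lambda$, and $\int\Lambda\Lambda'\,dP$ is nonsingular.

Let $\epsilon,\delta\ge0$ be such that $r=\epsilon/2+\delta>0$. For $h\in\mathbb R^d$ and large $N$ put

$$\mathscr P_{N,h}=\{Q\mid Q\ge(1-\epsilon N^{-1/2})P_{\theta+N^{-1/2}h}-\delta N^{-1/2}\ \text{ on }\mathscr B\},\tag{2.2}$$

where $Q$ ranges over probability measures. The law $W_{N,h}$ of the observations $x_1,\dots,x_N$ may be any product of $N$ members of $\mathscr P_{N,h}$. These are the full neighborhoods of [16].

The parameter of interest is $G\zeta$, where $G$ is a $k\times d$ matrix of rank $k\ge2$. Estimators are written in local coordinates. Thus an estimator $\hat T_N$ of $G\zeta$ is identified with $T_N=N^{1/2}(\hat T_N-G\theta)$, which estimates $Gh$.

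For $u\in\mathbb R^k$, a real estimator $S=(S_N)$ of $u'Gh$ and a bounded loss function $\ell$, let

$$R(S;u,\ell)=\lim_{K\to\infty}\limsup_N\sup_{|h|\le K}\sup_{W_{N,h}}\int\ell(S_N-u'Gh)\,dW_{N,h}.$$

The root mean squared error and the margin at level $\alpha\in(0,1/4]$ are

$$\begin{aligned}\rho_{\rm ms}(S;u)&=\sup_{L>0}R(S;u,x^2\wedge L)^{1/2},\\ \rho_\alpha(S;u)&=\inf\{\tau\ge0\mid R(S;u,1_{(\tau,\infty)})\vee R(S;u,1_{(-\infty,-\tau)})\le\alpha\}.\end{aligned}\tag{2.3}$$

The second is the risk of [16], solved for $\tau$. For either risk, let $\rho^*(u)=\inf_S\rho(S;u)$. The price is

$$D=\inf_T\sup_{u\ne0}\frac{\rho(u'T;u)}{\rho^*(u)},\tag{2.4}$$

written $D_{\rm ms}$ or $D_\alpha$. Both infima extend over all estimator sequences. Clearly $D\ge1$, and $D$ does not depend on $G$ if $d=k$. We put

$$\Delta=\min\{(k\log d)^{1/4},\,k^{1/3}\}.$$

Let $\Psi_u$ be the set of bounded measurable $\psi$ with $\int\psi\,dP=0$ and $\int\psi\Lambda\,dP=G'u$. Write $\operatorname{osc}\psi=\sup\psi-\inf\psi$. Norms of functions refer to $P$, and $L^2_0$ is the space of centered square integrable functions. For any positive numbers $r,z$ define

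$$\begin{aligned}\|u\|_{r,z}&=\inf\{r\operatorname{osc}\psi+z\|\psi\|_2\mid\psi\in\Psi_u\},\\ \mathscr C_{r,z}&=\{f_1+f_2\mid f_1,f_2\in L^2_0,\ \|f_1\|_1<2r,\ \|f_2\|_2<z\}.\end{aligned}\tag{2.5}$$

Finally, $\Phi$ is the standard normal cdf and $\Phi(-z_\alpha)=\alpha$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless otherwise stated.

## 3. Technicalities

For $\psi\in\Psi_u$ put

$$y_N(\psi)=N^{-1/2}\sum_{j=1}^N\psi(x_j)-\tfrac12\epsilon(\sup\psi+\inf\psi).$$

Integrating (2.2) over the level sets of $\psi$ and $-\psi$ shows that the mean of $y_N(\psi)-u'Gh$ is at most $r\operatorname{osc}\psi+o(1)$ in absolute value. The members of $\mathscr P_{N,h}$ tend to $P$ in total variation. Both statements hold uniformly for bounded $h$.

Now take finitely many $\psi_i\in\Psi_{u_i}$ and let $\Sigma=(\int\psi_i\psi_j\,dP)$. By Lindeberg's theorem, every subsequence of a sequence $W_{N,h_N}$ with bounded $h_N$ has a further subsequence along which

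$$\big(y_N(\psi_i)-u_i'Gh_N\big)_i\Rightarrow\mathscr N(b,\Sigma),\qquad|b_i|\le r\operatorname{osc}\psi_i.\tag{3.1}$$

The first lemma identifies the denominator in (2.4). It is the bound of [16], in the dual form familiar from [4], and is included for completeness.

**Lemma 3.1.** *The infimum in (2.5) is attained, and $\|\cdot\|_{r,z}$ is a norm, with*

$$\|u\|_{r,z}=\sup\{u'Gh\mid h'\Lambda\in\mathscr C_{r,z}\}.\tag{3.2}$$

*Moreover, $\rho^*_\alpha(u)=\|u\|_{r,z_\alpha}$ and $\frac13\|u\|_{r,1}\le\rho^*_{\rm ms}(u)\le\|u\|_{r,1}$.*

*Proof.* The set $\mathscr C_{r,z}$ is convex, symmetric, open in $L^2_0$ and bounded in $L^1$. By (2.1), the right side of (3.2) is therefore a norm. For $\psi\in L^2_0$, the supremum of $\int\psi f\,dP$ over $f\in\mathscr C_{r,z}$ equals $z\|\psi\|_2$ plus $r$ times the essential oscillation of $\psi$. This gives "$\ge$" in (3.2). A Hahn–Banach extension of the functional $h'\Lambda\mapsto u'Gh$ gives a $\psi$ with equality.

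The upper bounds for $\rho^*$ follow from (3.1) with $S_N=y_N(\psi)$.

For the lower bound, let $h'\Lambda=f_1+f_2\in\mathscr C_{r,z_\alpha}$. The inequalities in (2.5) are strict, so we may take $f_1$ bounded. Put

$$g_\pm=\big((\epsilon+\delta)f_1^\mp-\delta f_1^\pm\big)/r.$$

Let $P_{N,\pm}=P_{\theta\pm N^{-1/2}h}$ and $\bar g_{N,\pm}=\int g_\pm\,dP_{N,\pm}$, so that $\bar g_{N,\pm}\to\epsilon\|f_1\|_1/2r$. Define

$$dQ_{N,\pm}=\big(1+N^{-1/2}(g_\pm-\bar g_{N,\pm})\big)\,dP_{N,\pm}.$$

Membership in $\mathscr P_{N,\pm h}$ means that $\int(g_\pm-\bar g_{N,\pm}+\epsilon)^-\,dP_{N,\pm}\le\delta$. This holds for large $N$. Indeed, for $\delta=0$ the integrand eventually vanishes, and for $\delta>0$ the limit of the integral is at most $\delta\|f_1\|_1/2r<\delta$.

The two sequences have tangents $\pm h'\Lambda+g_\pm-\int g_\pm\,dP$, whose difference is $2f_2$. By local asymptotic normality, the larger error probability of any test between $Q_{N,+}^N$ and $Q_{N,-}^N$ is asymptotically at least $\Phi(-\|f_2\|_2)>\alpha$. Applied to the test $[S_N>0]$, this gives $\rho_\alpha(S;u)\ge u'Gh$. Now use (3.2).

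The bound for $\rho^*_{\rm ms}$ follows from Chebyshev's inequality, since $\Phi(-1)>1/9$. □

Call a real random variable $X$ *$v$-subgaussian* if $E\exp(X^2/v)\le2$. Let $I(\cdot\,;\cdot)$ denote mutual information. The second lemma is a selection bound of the kind used in [19].

**Lemma 3.2.** *Let $X=(X_i)$ be a finite random vector with $v$-subgaussian coordinates. Let $J_1,\dots,J_t$ be random indices, independent of each other but not necessarily of $X$. Then*

$$\frac1t\sum_{j=1}^tEX_{J_j}^2\le v\Big(\log2+\frac1t\,I(J_1,\dots,J_t;X)\Big).$$

*Proof.* Compare the law of $(J_j,X)$ with the product of its marginals. The variational formula for relative entropy gives $EX_{J_j}^2/v\le I(J_j;X)+\log2$. By independence and the chain rule, $\sum_jI(J_j;X)\le I(J_1,\dots,J_t;X)$. □

The third lemma is the core of the upper bound. Fix $z\ge1$ and an integer $t$ with $1\le t\le k$. Let $(u_i)_{i\in\mathscr I_1}$ and $(u_i)_{i\in\mathscr I_2}$ be $\frac12$-nets of the unit spheres of $\|\cdot\|_{r,z}$ and $\|\cdot\|_{tr,\sqrt kz}$, respectively. The index sets are disjoint and have at most $5^k$ elements each. Each unit ball lies in twice the absolutely convex hull of its net.

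Let $\psi_i\in\Psi_{u_i}$ attain the respective norm. Let $U$ be the matrix with rows $u_i'$, $i\in\mathscr I_1\cup\mathscr I_2$, and let $\Sigma$ be as in (3.1). Put

$$B=\{b\mid|b_i|\le r\operatorname{osc}\psi_i\text{ for all }i\},\qquad\Sigma_z=z^2\Sigma+k^{-1}\mathbb I,$$

and let $g\sim\mathscr N(0,\Sigma_z)$. For $b\in B$ we have

$$|b_i|\le1,\ \ Eg_i^2\le2\quad(i\in\mathscr I_1),\qquad|b_i|\le1/t,\ \ Eg_i^2\le2/k\quad(i\in\mathscr I_2).\tag{3.3}$$

An $\mathbb R^k$-valued map $F$ is called *equivariant* if $F(y+Ux)=F(y)+x$ for all $x,y$.

**Lemma 3.3.** *There is a measurable equivariant $F$ such that*

$$E\big(u_i'F(b+g)\big)^2\le C\big(t\min\{t,\log d\}+k/t\big)\qquad\text{for all }b\in B,\ i\in\mathscr I_1.\tag{3.4}$$

*Proof.* (a) *Reduction to a prior.* Let $U^+=(U'U)^{-1}U'$ and $\Pi=\mathbb I-UU^+$. The equivariant maps are those of the form $F(y)=U^+y-\varphi(\Pi y)$. The left side of (3.4), which we call the risk at $(b,i)$, is convex in $\varphi$.

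Suppose that for every finitely supported prior on $B\times\mathscr I_1$ some $\varphi$ has Bayes risk at most $c_0$. Consider a finite subset of $B\times\mathscr I_1$ that contains $\{0\}\times\mathscr I_1$. By the minimax theorem for finite parameter sets, some $\varphi$ has risk at most $2c_0$ on this subset. These $\varphi$ form a bounded convex set in $L^2(\mathscr L(\Pi g);\mathbb R^k)$. It is closed by Fatou's lemma, because the laws of $\Pi(b+g)$ are mutually equivalent. By weak compactness, all these sets have a common point. So it suffices to bound the Bayes risk.

We may also assume that the prior is invariant under $(b,i)\mapsto(-b,i)$. Otherwise we symmetrize it and replace the resulting $F$ by $(F(y)-F(-y))/2$.

(b) *The estimator.* Let $(b^1,J_1),\dots,(b^t,J_t)$ be independent draws from the prior, independent of $g$. Put

$$w=b^1+\dots+b^t+g.$$

Using independent randomization, draw $w^*$ from the conditional law of $w$ given $\Pi w$. Then $w^*$ has the same law as $w$, and $w-w^*=U\eta$, where

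$$\eta=U^+(b^1+g)-U^+(w^*-b^2-\dots-b^t).$$

The last term is generated from $\Pi(b^1+g)$ and from variables independent of $(b^1,J_1,g)$. Averaging it over these variables defines a function $\varphi$. By Jensen's inequality and exchangeability, the Bayes risk of $\varphi$ is at most

$$E(u_{J_1}'\eta)^2=\frac1t\sum_{j=1}^tE(u_{J_j}'\eta)^2.\tag{3.5}$$

We need two properties of $\eta$. The $b^j$ are symmetric, so (3.3) and Hoeffding's inequality show that

$$u_i'\eta=w_i-w_i^*\ \text{ is }Ct\text{-subgaussian for each fixed }i\in\mathscr I_1.\tag{3.6}$$

Next, let $\Gamma$ be the norm of $\eta$ dual to $\|\cdot\|_{tr,\sqrt kz}$. Then $\Gamma\le2\max_{\mathscr I_2}|w_i-w_i^*|$. For $i\in\mathscr I_2$ we have $|w_i|\le1+|g_i|$, and

$$\Pr[\max\nolimits_{\mathscr I_2}|g_i|>x]\le2\cdot5^k\exp(-kx^2/4).$$

Hence $E\Gamma^4\le C$ and $\Pr[\Gamma>20]\le4\exp(-2k)$. For $i\in\mathscr I_1$ we have $|u_i'\eta|\le k\Gamma$. By the Cauchy–Schwarz inequality, the event $[\Gamma>20]$ contributes at most $C$ to (3.5). It remains to treat $\bar\eta=\eta1_{[\Gamma\le20]}$.

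(c) *Splitting the error.* Write $\mathscr C=\mathscr C_{tr,\sqrt kz}$, and norm the $d$-dimensional space $\{h'\Lambda\}$ by the gauge of $\mathscr C$. By (3.2) and the bipolar theorem, $\bar\eta=Gh$ for some $h$ such that $f=h'\Lambda$ has norm at most $20$. We take the $h$ of least Euclidean length, which is a measurable choice. Then

$$f\in21\mathscr C,\qquad u_i'\bar\eta=\int\psi_if\,dP.$$

Split $f=f^\sharp+f^\flat$, where $f^\sharp=f1_{[|f|>kz^2/(tr)]}$. Suppose that $|f|\le|f_1|+|f_2|$, with $\|f_1\|_1\le2Ltr$, $\|f_2\|_2\le L\sqrt kz$ and $L\ge1$. Since $|f|\le2(|f_1|\vee|f_2|)$,

$$\frac{\|f^\sharp\|_1}{tr}+\frac{\|f^\flat\|_2^2}{kz^2}=\int\frac{|f|}{tr}\wedge\frac{f^2}{kz^2}\,dP\le4L+4L^2\le8L^2.\tag{3.7}$$

With $\beta=8\cdot21^2$, it follows that $\|f^\sharp\|_1\le\beta tr$ and $\|f^\flat\|_2^2\le\beta kz^2$.

Choose an Auerbach basis $\phi_1,\dots,\phi_d$ of $\{h'\Lambda\}$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $|f|\le\bar f=20\sum_j|\phi_j|$, and $\bar f$ is not random. Applying (3.7) to $\bar f$ with $L=21d$ gives

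$$|f^\sharp|\le\bar f^\sharp,\qquad\|\bar f^\sharp\|_1\le\beta d^2tr.\tag{3.8}$$

(d) *Describing the error with little information.* Given $\bar\eta$, we generate two independent random vectors indexed by $\mathscr I_1$.

The first is

$$X_i^\flat=\int\psi_if^\flat\,dP+t^{1/2}zZ_i,\qquad Z\sim\mathscr N(0,\Sigma).$$

Each noise term has variance at most $t$. The relative entropy of the conditional law of $X^\flat$ with respect to the law of the noise is at most $\|f^\flat\|_2^2/(2tz^2)\le\beta k/(2t)$.

The second is obtained by Maurey's sampling device [15]. Draw $t$ independent signed points $(s_j,\omega_j)$ with

$$\Pr[s_j=\pm1,\ \omega_j\in d\omega]=(f^\sharp)^\pm(\omega)\,P(d\omega)/(\beta tr).$$

With the remaining probability, let $s_j=0$ and let $\omega_j$ be a fixed point. Put $X_i^\sharp=\beta r\sum_js_j\psi_i(\omega_j)$. Its conditional mean is $\int\psi_if^\sharp\,dP$, and its summands are bounded by $\beta$. By (3.8), the conditional law of each signed point is bounded by a fixed measure of mass at most $3d^2$. Its relative entropy with respect to the normalization of this measure is therefore at most $\log(3d^2)$.

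Let $X=X^\flat+X^\sharp$. Given all the variables of step (b), the mean of $X_i$ is $u_i'\bar\eta$. By (3.6) and Hoeffding's inequality, $X_i$ is $Ct$-subgaussian. By the data processing inequality and the two entropy bounds,

$$I(J_1,\dots,J_t;X)\le I(\bar\eta;X)\le\beta k/(2t)+t\log(3d^2).$$

Jensen's inequality and Lemma 3.2 now give

$$\frac1t\sum_jE(u_{J_j}'\bar\eta)^2\le C(t\log d+k/t).$$

For the other bound we use $X^\flat$ alone. Its conditional mean differs from $u_i'\bar\eta$ by $|\int\psi_if^\sharp\,dP|\le\beta t$. So $(|X_i^\flat|-\beta t)^+$ is $Ct$-subgaussian. Apply Lemma 3.2 to this vector, whose mutual information with the indices is at most $\beta k/(2t)$. We obtain $t^{-1}\sum_jE(X^\flat_{J_j})^2\le C(t^2+k/t)$. By Jensen's inequality, a bound of the same form holds for $t^{-1}\sum_jE(u_{J_j}'\bar\eta)^2$. □

We turn to the tools for the lower bound. For $m=1$, the fourth lemma describes the coordinate and Walsh bases, an incoherent pair as in [5]. The trees used for $m>1$ were suggested by the fact that each minterm of a read-once formula meets each maxterm exactly once [11].

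**Lemma 3.4.** *Let $m=2^l$, and let $n\ge m^2\vee2$ be a power of two. There are disjoint symmetric sets $\mathscr A_+,\mathscr A_-$ of unit vectors in $\mathbb R^n$, of equal size and with at most $n4^m$ elements in all, such that*

$$|a'a^*|=n^{-1/2}\qquad(a\in\mathscr A_+,\ a^*\in\mathscr A_-).$$

*If $a,a^*$ are independent and uniform on the same one of these sets, then the law of $a'a^*$ does not depend on the set, and*

$$Eaa'=n^{-1}\mathbb I,\qquad E\exp\big(m(l+1)^{-1/2}|a'a^*|\big)\le4.$$

*Proof.* Take the tree of depth $l$ in which each inner node has four children, arranged in a $2\times2$ array. A *row subtree* contains the root and keeps, at each of its inner nodes, one of the two rows of children. *Column subtrees* are defined likewise. There are $2^{m-1}$ subtrees of each kind, and each contains $m$ of the $m^2$ leaves. A node common to a row subtree and a column subtree has exactly one common child. So the two share exactly one leaf.

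A *row vector* in $\mathbb R^{m^2}$ has entries $\pm m^{-1/2}$ on the leaves of a row subtree and zero elsewhere. Define *column vectors* likewise. Let $e_j$ and $o_j$ be the coordinate basis and the orthonormal Walsh basis of $\mathbb R^{n/m^2}$. Let $\mathscr A_+$ consist of all $e_j\otimes v$ with $v$ a row vector, and $\mathscr A_-$ of all $o_j\otimes v$ with $v$ a column vector. A given leaf belongs to a random subtree with probability $1/m$. All assertions except the exponential bound follow.

The common nodes of two independent subtrees of the same kind form a Galton–Watson tree with $0$ or $2$ offspring, each with probability $\frac12$. Let $J$ be the number of common leaves. Then $E(1+y)^J-1$ is the $l$-th iterate of $y\mapsto y+y^2/2$. Each step decreases $1/y$ by at most $\frac12$, so $E(1+(l+1)^{-1})^J\le2$. Averaging over the signs, and using $\cosh x\le1+x^2$ for $|x|\le1$, gives

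$$E\cosh\big(m(l+1)^{-1/2}a'a^*\big)\le2.$$

The assertion follows. □

We now construct the unfavorable model. Let $k$ be large and $d\ge k$. Let $m$ be a power of two, possibly $1$, with

$$4^{m-1}\le d/k,\qquad m^3\le k/(4\log k).\tag{3.9}$$

Put $A=(m/\log k)^{1/2}$ and $q=\lceil6\log_2k\rceil$. Let $n$ be the largest power of two with $n^2\le kA^2/4$, and let $M=\lfloor n/A^2\rfloor$. Then

$$n\ge m^2,\qquad n^2>\frac{km}{16\log k},\qquad\frac n2\le MA^2\le n,\qquad Mn\le\frac k4.\tag{3.10}$$

Let $\mathscr A=\mathscr A_+\cup\mathscr A_-$ and put $s(a)=\pm1$ on $\mathscr A_\pm$. There are at most $k4^{m-1}\le d$ pairs $(j,a)$ with $1\le j\le M$ and $a\in\mathscr A$. Use them to label distinct coordinates of $\mathbb R^d$. Define linear maps $V,G_0:\mathbb R^d\to(\mathbb R^n)^M$ by their blocks,

$$(Vh)_j=\sum_ah_{j,a}\,a,\qquad(G_0h)_j=\sum_as(a)h_{j,a}\,a.$$

The matrix $G_0$ has rank $Mn$. Add rows to obtain a matrix $G$ of rank $k$. Vectors $u\in\mathbb R^{Mn}$ are padded with zeros, so that $u'Gh=u'G_0h$.

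Let $\Omega$ be the disjoint union of $\{0,1,\dots,d\}$ and $\mathbb R^{Mn}$. Put $\kappa=r/(MA)$. For $\zeta$ near $\theta=0$ define

$$P_\zeta\{0\}=\frac12+\kappa\sum_i\zeta_i,\qquad P_\zeta\{i\}=\frac1{4d}-\kappa\zeta_i\quad(1\le i\le d),\qquad P_\zeta=\frac14\mathscr N(2V\zeta,\mathbb I)\ \text{ on }\mathbb R^{Mn}.\tag{3.11}$$

This family satisfies (2.1).

Let $Q_{N,h}$ agree with $P_0$ on the discrete part and with $P_{N^{-1/2}h}$ on the normal part. Suppose that $h\ge0$ and $\sum_ih_i\le MA$. Then $Q_{N,h}$ can fall short of $(1-\epsilon N^{-1/2})P_{N^{-1/2}h}$ only at the point $0$, and there by at most $(r-\epsilon/2)N^{-1/2}=\delta N^{-1/2}$. Thus $Q_{N,h}\in\mathscr P_{N,h}$: gross errors can erase the information in the discrete part.

The prior uses moment matching, as in [12]. Consider the odd polynomials of degree at most $q$, with the supremum norm on $[0,A]$. By Bernstein's inequality, $A/q$ times the derivative at zero is a functional of norm at most one. It is therefore a finite convex combination of signed point evaluations. This gives a finitely supported random pair $(\sigma,\lambda)\in\{-1,1\}\times[0,A]$ with

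$$E\sigma\lambda=A/q,\qquad E\sigma\lambda^\nu=0\quad(\nu\text{ odd},\ 3\le\nu\le q).\tag{3.12}$$

Let $a$ be uniform on $\mathscr A$ and independent of $(\sigma,\lambda)$. From $M$ independent copies $(a_j,\sigma_j,\lambda_j)$, define a random parameter and a random functional by

$$h_{j,a}=\lambda_j1_{[a=a_j]},\qquad u=\big(s(a_j)\sigma_ja_j\big)_{j\le M}.\tag{3.13}$$

The other coordinates of $h$ are zero. Then $|u|=M^{1/2}$ and $|G_0h|\le AM^{1/2}$. The estimand $u'G_0h=\sum_j\sigma_j\lambda_j$ has mean $MA/q$ and variance at most $MA^2$.

Given these variables, let the sample have law $Q_{N,h}^N$. Let $p_N$ be the fraction of observations in the normal part, and let $Y_N$ be $2N^{-1/2}$ times their sum. Then

$$\frac{dQ^N_{N,h}}{dP^N}=\prod_{j\le M}\exp\big(\lambda_ja_j'Y_{Nj}-2p_N\lambda_j^2\big).\tag{3.14}$$

Under $Q^N_{N,h}$ we have $p_N\to\frac14$ in probability and $Y_N\Rightarrow\mathscr N(Vh,\mathbb I)$.

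The fifth lemma says that each functional (3.13) is easy to estimate, although the posterior mean of $u$ is almost zero.

**Lemma 3.5.** *In the model (3.11), for $z\ge\frac12$ and all $u,v\in\mathbb R^{Mn}$,*

$$\|u\|_{r,z}\le Cz\big(|v|+MA\,|G_0'u-V'v|_\infty\big),\tag{3.15}$$

*where $C$ depends only on $r$. For the random functional (3.13) and large $k$,*

$$\|u\|_{r,z}\le CzM^{1/2},\qquad\limsup_NE\big|E(u\mid x_1,\dots,x_N)\big|\le k^{-5}.\tag{3.16}$$

*Proof.* On the normal part let $\psi(x)=(2\pi)^{1/2}|v|\operatorname{sign}(v'x)$. On the discrete part let $\psi(0)=0$ and $\psi(i)=-(G_0'u-V'v)_i/\kappa$. The two parts contribute $V'v$ and $G_0'u-V'v$ to $\int\psi\Lambda\,dP$. After centering, $\psi\in\Psi_u$, and (3.15) follows.

For $u$ as in (3.13) take $v=(\sigma_ja_j)_j$. The coordinate $(j,a)$ of $G_0'u-V'v$ is $\sigma_j(s(a)s(a_j)-1)a'a_j$, which is at most $2n^{-1/2}$ in absolute value. Since $MAn^{-1/2}\le M^{1/2}$, this proves the first part of (3.16).

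For the second part, put $\mu(y)=E[s(a)\sigma a\exp(\lambda a'y-\lambda^2/2)]$, and let $Y$ be standard normal in $\mathbb R^n$. Expansion in Hermite polynomials gives

$$E|\mu(Y)|^2=\sum_{\nu\ge0}\frac{(E\sigma\lambda^\nu)^2}{\nu!}\,E\big[s(a)s(a^*)(a'a^*)^{\nu+1}\big],$$

where $a^*$ is an independent copy of $a$. The terms with even $\nu$ vanish by symmetry. The term $\nu=1$ vanishes because $Es(a)aa'=0$. The other terms with $\nu\le q$ vanish by (3.12). In the remaining terms, pairs from different sets contribute negatively.

For large $k$ we have $4A^2\le m(l+1)^{-1/2}$. So, with $a,a^*$ now drawn from the same set, Lemma 3.4 yields

$$E|\mu(Y)|^2\le\sum_{\nu>q}\frac{A^{2\nu}E|a'a^*|^\nu}{\nu!}\le4^{-q}E\exp(4A^2|a'a^*|)\le4^{1-q}.$$

The expectation in (3.16) is the $L^1(P^N)$ norm of the prior mean of $u\,dQ^N_{N,h}/dP^N$. The finitely many ratios (3.14) converge jointly in law to variables with mean one, and so they are uniformly integrable. In the limit, block $j$ of that prior mean is $\mu(Y_j)$ times an independent nonnegative factor with mean one. The limit is therefore at most $M2^{1-q}\le k^{-5}$. □

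## 4. The main results

We first show that exact simultaneous minimaxity can fail. Take $P_\zeta=\mathscr N(\zeta,\mathbb I)$ in $\mathbb R^2$, $\theta=0$, and a margin $\tau>(2\pi)^{1/2}r$. For a unit vector $u$, the submodel along $u$ has score $u'x$. Rieder's bound for this submodel is attained in the full model by $N^{-1/2}\sum\psi(u'x_j)$. Here $\psi$ is a multiple of a symmetrically truncated identity, the same for all $u$.

By Theorem 4.3 of [16], any estimator that attains the bound differs from this statistic by $o_P(1)$. If $u'T$ attained it on both axes and on the diagonal, we would have

$$\psi(x)+\psi(y)=2^{1/2}\psi\big(2^{-1/2}(x+y)\big)\quad\text{a.e.}$$

This is false for large $x$ and $y$. The first theorem bounds the loss in every model.

**Theorem 4.1.** *Assume (2.1), $r>0$ and $2\le k\le d$. With an absolute constant $C$,*

$$D_{\rm ms}\le C\Delta\qquad\text{and}\qquad D_\alpha\le C\Delta\quad\text{for every }\alpha\in(0,\tfrac14].$$

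*Proof.* In Lemma 3.3 take $t=\lceil(k/\log d)^{1/2}\rceil$ if $\log d\le k^{1/3}$, and $t=\lceil k^{1/3}\rceil$ otherwise. The right side of (3.4) is then at most $C\Delta^2$. By the property of the net, the $L^2$ norm of $u'F(b+g)$ is at most $C\Delta\|u\|_{r,z}$ for all $u\in\mathbb R^k$ and $b\in B$.

Let $\bar F(y)$ be the mean of $F$ under $\mathscr N(y,\Sigma_z-\Sigma)$. The density of this law with respect to $\mathscr N(0,\Sigma_z)$ is square integrable and depends continuously on $y$ in $L^2$. Hence $\bar F$ is finite, continuous and equivariant.

We use Nelson's inequality [14] in the following form. If $Y,Y^*$ are independent centered normal vectors with the same law, and $z\ge1$, then

$$\big\|E\big[\phi\big(Y+(z^2-1)^{1/2}Y^*\big)\mid Y\big]\big\|_{L^p}\le\|\phi(zY)\|_{L^2},\qquad p=1+z^2.$$

Take $Y\sim\mathscr N(0,\Sigma)$, and let $\phi(y)$ be the mean of $u'F$ under $\mathscr N(b+y,\Sigma_z-z^2\Sigma)$. This gives

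$$\|u'\bar F(b+Y)\|_{L^p}\le C\Delta\|u\|_{r,z}\qquad(u\in\mathbb R^k,\ b\in B).\tag{4.1}$$

Define $T_N=\bar F\big((y_N(\psi_i))_i\big)$. By equivariance, continuity and (3.1), the errors $T_N-Gh_N$ are tight for bounded $h_N$. Each of their limit laws is the law of $\bar F(b+Y)$ for some $b\in B$.

With $z=1$, (4.1) and Lemma 3.1 prove the first assertion. For the second take $z=(1+z_\alpha^2)^{1/2}\le2z_\alpha$. Then $\exp(-p)\le\frac14\exp(-z_\alpha^2)\le\alpha$. Markov's inequality and (4.1) give $\rho_\alpha(u'T;u)\le C\Delta\|u\|_{r,z_\alpha}$, and Lemma 3.1 applies again. □

This estimator is built at the given $\theta$. A one-step construction removes that dependence.

**Theorem 4.1A.** *Let (2.1) hold at every $\theta\in\Theta$, and let $\theta\mapsto\Lambda_\theta\,dP_\theta$ be continuous in total variation. Suppose there is a $\Theta$-valued estimator $\hat\theta_N$ such that, at every $\theta$, $N^{1/2}(\hat\theta_N-\theta)$ is tight under all sequences $W_{N,h_N}$ with bounded $h_N$. Then, for each of the risks (2.3), one estimator of $G\zeta$ satisfies $\rho(u'T;u)\le C\Delta\rho^*(u)$ for all $u$ and at all $\theta$, with $C$ absolute.*

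*Proof.* Carry out the preceding construction at a point $\theta_0$, with $2r$ in place of $r$ in Lemma 3.3. By Lemma 3.1 with $G=\mathbb I$, there is a bounded $\mathbb R^d$-valued $\chi$ with $\int\Lambda_{\theta_0}\chi'\,dP_{\theta_0}=\mathbb I$.

For $\theta$ near $\theta_0$, a function $\psi$ is carried from $\Psi_u$ at $\theta_0$ to $\Psi_u$ at $\theta$, or back, by adding a constant and a term $v'\chi$. Here $|v|=o(1)\operatorname{osc}\psi$ as $\theta\to\theta_0$, uniformly in $\psi$. The images $\psi_{i,\theta}$ of the $\psi_i$ depend continuously on $\theta$ in the supremum norm. Let $\Sigma(\theta)$ be their covariance under $P_\theta$. On a neighborhood of $\theta_0$:

- the norms $\|\cdot\|_{r,z}$ at $\theta$ and at $\theta_0$ agree within a factor $2$;
- $\operatorname{osc}\psi_{i,\theta}\le2\operatorname{osc}\psi_i$ for all $i$;
- $\Sigma_z-z^2\Sigma(\theta)$ is positive definite.

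Let $\bar F_\theta(y)$ be the mean of $F$ under $\mathscr N(y,\Sigma_z-\Sigma(\theta))$. It is jointly continuous in $(\theta,y)$, and the proof of (4.1) applies at each $\theta$ of the neighborhood. At such a $\theta$,

$$y_N(\psi_{i,\hat\theta_N})=y_N(\psi_{i,\theta})-N^{1/2}u_i'G(\hat\theta_N-\theta)+o(1)$$

in $W_{N,h_N}$-probability. By equivariance, the estimator

$$G\hat\theta_N+N^{-1/2}\bar F_{\hat\theta_N}\big((y_N(\psi_{i,\hat\theta_N}))_i\big)$$

is asymptotically equivalent, in local coordinates, to $\bar F_\theta((y_N(\psi_{i,\theta}))_i)$.

Choose a locally finite continuous partition of unity subordinate to these neighborhoods. Average the corresponding estimators, with the weights evaluated at $\hat\theta_N$. Each limiting error is a convex combination of vectors that obey (4.1), so it obeys (4.1) too. The proof ends as before. □

The next theorem shows that both exponents in $\Delta$ are correct.

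**Theorem 4.2.** *Let $\epsilon,\delta$ be given, with $r>0$. There is $c>0$, depending only on $r$, with the following property. For all $2\le k\le d$ there are a $d$-parameter family satisfying (2.1) and a matrix $G$ of rank $k$ such that*

$$D_{\rm ms}\ge c\,\Delta(\log k)^{-3/2}\qquad\text{and}\qquad D_\alpha\ge c\,\Delta(\log k)^{-2}\quad\text{for }\alpha=k^{-5}.$$

*Proof.* Constants may depend on $r$. Since the price is at least $1$ and $\Delta\le k^{1/3}$, we may assume that $k$ is large.

Use the model (3.11) with the largest $m$ allowed by (3.9). We have $\log d\le(1+\log(d/k))\log k$, and hence $m\ge c\min\{\log d,k^{1/3}\}/\log k$. By (3.10),

$$n^{1/2}\ge c\,\Delta(\log k)^{-1/2}.\tag{4.2}$$

Put $z=1$ for the first risk, and $z=z_\alpha\le(10\log k)^{1/2}$ for the second. Let $T$ be an estimator, and let $D_T$ be its supremum in (2.4). We may assume $D_T\le k$. Only the first $Mn$ coordinates of $T$ are used below. Probabilities refer to the joint law of the prior (3.13) and the sample.

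By (3.15) with $v=0$, each coordinate of $T$ has risk at most $CD_TzMA<k^2$. If $|T_N|>k^4$, some coordinate of $T_N-G_0h$ exceeds $k^3$ in absolute value. For either risk, therefore,

$$\limsup_N\Pr[|T_N|>k^4]\le1/k.$$

Put $\bar T_N=T_N1_{[|T_N|\le k^4]}$.

By (3.16), the risk of $u'T$ is less than $\tau=CD_TzM^{1/2}$ for every $u$ in the support of the prior. On $[|T_N|\le k^4]$ we have $|u'(T_N-G_0h)|\le2k^{9/2}$. So this event contributes asymptotically at most $\tau$ to $E|u'(\bar T_N-G_0h)|$ for the first risk, and at most $\tau+4\alpha k^{9/2}$ for the second. Its complement contributes at most $MA/k\le1$. Thus

$$\limsup_NE|u'(\bar T_N-G_0h)|\le\tau+2.$$

On the other hand, $Eu'G_0h=MA/q$, while $\limsup_N|Eu'\bar T_N|\le k^4k^{-5}$ by (3.16). It follows that $MA/q\le\tau+3$. Since $MA\ge(Mn/2)^{1/2}$ and $D_T\ge1$,

$$D_T\ge c\,n^{1/2}/(qz).$$

Both assertions now follow from (4.2). □

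At a fixed level, a margin gives no control of moments, and the last proof does not apply. When there are no nuisance parameters, a random test direction takes the place of the moment bound.

**Theorem 4.2A.** *Let $\epsilon,\delta$ with $r>0$ and $\alpha\in(0,\frac14]$ be given. There is $c>0$, depending only on $r$ and $\alpha$, such that for every $k\ge2$ some $k$-parameter family satisfying (2.1) has*

$$D_\alpha\ge c\,k^{1/4}(\log k)^{-7/4}.$$

*Proof.* Constants may depend on $r$ and $\alpha$, and again $k$ may be assumed large. Use (3.11) with $d=k$ and $m=1$. Then $A=(\log k)^{-1/2}$ and $M\ge n$, and there are at most $k$ pairs $(j,a)$. Let $T$ and $D_T<\infty$ have the same meaning as before.

Let $\xi$ be standard normal in $\mathbb R^{Mn}$ and independent of everything else. With probability at least $1-1/k$, we have $\max_{j,a}|a'\xi_j|\le2(\log k)^{1/2}$. In that case (3.15) with $v=0$ gives $\rho_\alpha^*(\xi)\le CM$. By Fatou's lemma,

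$$\liminf_N\Pr\big[|\xi'(T_N-G_0h)|\le CD_TM\big]\ge(1-1/k)(1-2\alpha).$$

For every $x\neq0$ we have $\Pr[|\xi'x|\le|x|/100]\le1/100$. Also $|G_0h|\le M$. So for some $L=CD_TM$,

$$\liminf_N\Pr[|T_N|\le L]\ge0.48.\tag{4.3}$$

By (3.14), the blocks $(a_j,\sigma_j,\lambda_j)$ are independent given the sample. The event $[\max_{j,a}|a'Y_{Nj}|\le3(\log k)^{1/2}]$ has limiting probability at least $1-1/k$. On it, each exponent in (3.14) lies in $[-5,3]$. The posterior density of each block with respect to its prior is then at most $\exp(8)$. Since $Eaa'=n^{-1}\mathbb I$, on this event

$$\operatorname{Var}(u'T_N\mid x_1,\dots,x_N)\le\exp(8)\,|T_N|^2/n.$$

By (3.16), the posterior mean of $u$ has length at most $n^{-1/2}$, except with limiting probability at most $k^{-4}$. Chebyshev's inequality and (4.3) therefore give

$$\liminf_N\Pr[u'T_N\le CLn^{-1/2}]\ge0.45.$$

Moreover, $u'G_0h\ge MA/(2q)$ with probability at least $1-4q^2/M\ge0.95$. So $u'T_N$ falls below $u'G_0h$ by at least $MA/(2q)-CLn^{-1/2}$ with limiting probability at least $0.4>\alpha$. By (3.16), the margin of $u'T$ is at most $CD_TM^{1/2}$ throughout the finite support of the prior. Hence

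$$\frac{MA}{2q}\le CD_T\big(Mn^{-1/2}+M^{1/2}\big)\le CD_TMn^{-1/2}.$$

Thus $D_T\ge cAn^{1/2}/q$, and (3.10) completes the proof. □

**Remarks.** 1. For fixed radii, the largest value of $D_{\rm ms}$ over all $k$-parameter models is $k^{1/4+o(1)}$. The same holds for $D_\alpha$ at each fixed level $\alpha\le\frac14$. If any finite number of nuisance parameters is allowed, the largest value of $D_{\rm ms}$ is $k^{1/3+o(1)}$.

2. For asymptotically linear estimators the exponent is $1/2$, by classical arguments. In the model $\mathscr N(\zeta,\mathbb I_k)$ at $\theta=0$, an influence curve $\psi$ satisfies $\int\psi'x\,dP=k$, so $\operatorname{ess\,sup}|\psi|\ge k^{1/2}$. The supremum of the bias over unit directions is therefore at least $rk^{1/2}$, whereas $\|u\|_{r,z}\le(\pi/2)^{1/2}(2r+z)$ for $|u|=1$. Conversely, every $k$-dimensional subspace of a normed space is the range of a projection of norm at most $k^{1/2}$ [10]. Applied to the subspace $\{(u_i'x)_i\}$ of $\ell^\infty(\mathscr I_1)$, this gives a linear $F$ with ratio at most $Ck^{1/2}$ in every model. The nonlinearity of the estimator in Theorem 4.1 is thus indispensable.

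3. We have not determined the exact powers of $\log k$. Nor have we decided whether the exponent $1/3$ is reached by the margins at a fixed level.
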